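# Minimax Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-weak agnostic learner for a class $F$ returns, on any distribution $P$, a hypothesis of error at most $\mathbf{er}_P(F)+\beta$. We determine exactly what can be guaranteed with $T$ calls to such a learner. For every finite $T$, every $\beta$ and every bound on $\mathbf{er}_P(F)$, we give a polynomial time booster whose error comes arbitrarily close to a lower bound that holds for all black-box boosters.

We then find the error exponent of agnostic boosting. For each $\lambda>1/(1-2\beta)$, the best guarantee with factor $\lambda$ is $\lambda\,\mathbf{er}_P(F)+e^{-(I(\lambda)+o(1))T}$, for an explicit function $I$. Above a finite critical value of $\lambda$, this exponent equals that of noise-free boosting. The method also bounds the distance to the concepts themselves: it gives a randomized hypothesis that disagrees with each $f\in F$ with probability at most $\mathbf{er}_P(f)/(1-2\beta)+\epsilon$, and this factor is optimal.

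## 1 Introduction

Boosting turns a learner of modest accuracy into an accurate one by running it several times. Without noise, its power is known exactly: for each number of calls $T$, Freund's boost-by-majority algorithm has the least error that a booster can guarantee [8, 17]. Here we prove the corresponding statement when nothing is assumed about the labels.

Ben-David, Long and Mansour [2] introduced the $\beta$-weak agnostic learner, whose error on any distribution $P$ is at most $\mathbf{er}_P(F)+\beta$. Their main theorem states that $O(\ln(1/\epsilon))$ rounds of AdaBoost give error $c_1(\beta)\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon$, where $c_2(\beta)<1$. Write $\theta=1-2\beta$. Gavinsky [9] obtained $2\,\mathbf{er}_P(F)/\theta+\epsilon$ and showed that no factor below $1/\theta$ is possible in general. Feldman [7] attained the factor $1/\theta$. Da Cunha et al. [5, 6] pass this barrier for weak learners of bounded sample size, with a number of calls exponential in that size.

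These results settle the limit of black-box boosting, but give only orders of magnitude for how fast it is approached. The best bound we know for error $\lambda\,\mathbf{er}_P(F)+\epsilon$ comes from the hard-core constructions of Holenstein [10] and Barak, Hardt and Kale [1], through the connection described in [7]. It is $O((\theta-1/\lambda)^{-2}\ln(1/\epsilon))$ calls. The lower bounds for hard-core constructions [15] do not show that this is optimal, since an agnostic learner promises more than a fixed advantage. In fact it is not optimal when $\beta$ is small.

We give a booster that is optimal for every $T$, however small, and that runs in polynomial time (Theorem 1 and Corollary 1). The matching lower bound allows unlimited computation, relabeling of examples and any rule for combining hypotheses. Our main theorem (Theorem 2) evaluates the guarantee:

$$\mathbf{er}_P(h)\le \lambda\,\mathbf{er}_P(F)+e^{-(I(\lambda)+o(1))T},$$

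where

$$I(\lambda)=\max_{0\le a\le 1/2}\ \min\Big\{\psi(a),\ (1-a)\,d\big(1-\beta-\tfrac1\lambda\,\big\|\,\beta\big)\Big\}. \tag{1}$$

Here $\psi(a)=-\ln\big(\beta^{1-a}(1-\beta)^a+(1-\beta)^{1-a}\beta^a\big)$, and $d$ is the binary relative entropy. No booster has a larger exponent, even if the weak learner must return members of $F$.

For fixed $\beta$ and $\lambda$, the number of calls remains of order $\ln(1/\epsilon)$, as it must. The saving over the earlier bound grows without limit as $\beta$ decreases. For example, we reach the factor $1/(1-4\beta)$ with $O(\beta^{-1}\ln(1/\epsilon))$ calls in place of $O(\beta^{-2}\ln(1/\epsilon))$. Formula (1) also shows that a large enough constant factor costs, asymptotically, no more calls than noise-free boosting.

When the labels are corrupted values of some $f\in F$, one usually wants to be close to $f$ itself. Feldman's theorem and the triangle inequality give distance $(1+1/\theta)\,\mathbf{er}_P(f)+\epsilon$. We lower this factor to the optimal $1/\theta$ with a randomized hypothesis, and prove a similar result for malicious noise. This extends to weak learners two results that Blanc [3] obtained with exact empirical risk minimization.

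Treating each example as a player in a game solved by backward induction is due to Freund [8] and Schapire [16]. In our game each example also carries a hidden bit, the value of the comparison concept. Calls on relabeled examples come from [7, 11]. Our booster is told either $\lambda$ or a bound on $\mathbf{er}_P(F)$. We leave open whether one booster can be exactly optimal for all such bounds at once.

## 2 Preliminaries

Fix $\beta\in(0,1/2)$ and let $\theta=1-2\beta$. For a distribution $P$ over $X\times\{-1,1\}$, let $\mathbf{er}_P(h)=\Pr_P[h(x)\ne y]$ and $\mathbf{er}_P(F)=\inf_{f\in F}\mathbf{er}_P(f)$. A *$\beta$-weak agnostic oracle* for $F$, given a distribution $D$, returns $h:X\to\{-1,1\}$ with $\mathbf{er}_D(h)\le\mathbf{er}_D(F)+\beta$. It is *proper* if it always returns a member of $F$.

**Definition 1.** *A $T$-call booster is a randomized procedure that knows $X$ and the numerical parameters, but not $F$ or $P$. It draws a number of examples from $P$ that is bounded independently of $X$, and makes at most $T$ oracle calls. The distribution submitted in a call may be any function of $P$ and of what the booster has seen so far. From a call, the booster sees only the returned hypothesis.*

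This covers any filter that reweights or relabels examples on their way to the oracle. In time bounds, an arithmetic operation, a random draw and an evaluation of a weak hypothesis each take one step. A polynomial time booster must also supply each example requested by the oracle in polynomial expected time.

A *randomized hypothesis* is a function $h:X\to[-1,1]$, giving the mean of a random prediction in $\{-1,1\}$. A *criterion* is a function $\ell:\{-1,1\}^3\to\mathbf R$, extended affinely to $[-1,1]$ in its first argument. The *score* of $h$ is

$$\sup_{f\in F}\ \mathbf E_P\,\ell(h(x),y,f(x)).$$

Our main criterion is $\ell_\lambda(\hat y,y,z)=\mathbf 1[\hat y\ne y]-\lambda\mathbf 1[z\ne y]$ for $\lambda\ge0$. Its score is $\mathbf{er}_P(h)-\lambda\,\mathbf{er}_P(F)$. A booster *guarantees* a bound if the bound holds with probability at least $1/2$ for every $X$, $F$, $P$ and $\beta$-weak agnostic oracle.

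**Notation:** Let $d(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and $v_{<t}=(v_1,\dots,v_{t-1})$. Let

$$C_a(p,p')=-\ln\big(p^{1-a}p'^{\,a}+(1-p)^{1-a}(1-p')^a\big).$$

Differentiating at $a=1$ shows that $C_a(p,p')/(1-a)\to d(p'\|p)$ as $a\to1$. The function $\psi(a)=C_a(\beta,1-\beta)$ is strictly concave, symmetric about $1/2$, and zero at $0$.

## 3 Existence of Efficient Optimal Boosters

The best score for $T$ calls turns out to be the value of a game that involves a single example.

A *strategy* consists of real stakes $w_t(y,v_{<t})$, for $t\le T$, and a prediction $\phi(v)\in[-1,1]$. Here $y$ is a label and $v\in\{-1,1\}^T$ is a sequence of votes. For $z\in\{-1,1\}$, the *gain* after $t$ rounds is

$$\Gamma_t(y,z,v)=\sum_{i\le t}\Big(w_i(y,v_{<i})\frac{z-v_i}{2}-\beta\,|w_i(y,v_{<i})|\Big).$$

The *cost* of the strategy is $\max_{y,z,v}\big(\ell(\phi(v),y,z)-\Gamma_T(y,z,v)\big)$. Let $V_T(\ell)$ be the infimum of the cost over all strategies.

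**Theorem 1.** *Let $|\ell|\le L$ with $L\ge1$, let $T\ge1$, and let $\zeta,\delta\in(0,1)$.*

*(a) There is a $T$-call booster that runs in time polynomial in $T,L,1/\beta,1/\zeta$ and $\ln(1/\delta)$, and with probability at least $1-\delta$ returns a randomized hypothesis of score at most $V_T(\ell)+\zeta$. For $\ell=\ell_\lambda$ the hypothesis can be made deterministic.*

*(b) No $T$-call booster guarantees a score smaller than $V_T(\ell)$.*

We first describe the opponent's side of the game. Let $\mu$ be a law of $\pm1$ variables $(Y,G_1,\dots,G_T,Z)$, and write $G=(G_1,\dots,G_T)$ and $G_{T+1}=Z$. Consider the almost sure inequalities

$$\big|\Pr[G_s=1\mid Y,G_{<t}]-\Pr[G_t=1\mid Y,G_{<t}]\big|\le\beta. \tag{2}$$

Call $\mu$ *admissible* if (2) holds for $s=T+1$ and all $t\le T$. Call it *strongly admissible* if (2) holds for all $t<s\le T+1$. Let $R_\ell(\mu)=\min_\phi\mathbf E_\mu\,\ell(\phi(G),Y,Z)$. This is a continuous concave function of $\mu$.

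**Lemma 1.** *$V_T(\ell)$ is the maximum of $R_\ell(\mu)$ over admissible $\mu$, and some strategy attains it.*

*Proof.* The cost is the maximum of $\mathbf E_\mu[\ell-\Gamma_T]$ over all laws $\mu$. This expression is convex in the strategy and linear in $\mu$, which ranges over a simplex. By the minimax theorem we may fix $\mu$ first.

The contribution of a stake $w=w_t(y,u)$ to $-\mathbf E_\mu\Gamma_T$ is

$$\Pr[Y=y,G_{<t}=u]\,\Big(\beta|w|-w\big(\Pr[Z=1\mid y,u]-\Pr[G_t=1\mid y,u]\big)\Big).$$

The infimum over the stakes is therefore $0$ if $\mu$ is admissible, and $-\infty$ otherwise. This proves the formula. The uniform law is admissible, so the cost is bounded below. Minimizing it is a linear program, so the minimum is attained. $\square$

The next lemma turns a law into an oracle. Random weak hypotheses, corrected on a few heavy points, were used by Freund [8].

**Lemma 2.** *Let $\mu$ be admissible, let $\zeta>0$, and fix a $T$-call booster. There are $X$, $F$, $f\in F$, $P$ and a $\beta$-weak agnostic oracle such that $\mathbf{er}_P(f)\le\Pr_\mu[Y\ne Z]+\zeta$ and, with probability at least $3/4$, the output $h$ satisfies*

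$$\mathbf E_P\,\ell(h(x),y,f(x))\ge R_\ell(\mu)-\zeta.$$

*If $\mu$ is strongly admissible, the oracle can be taken to be proper.*

*Proof.* The uniform law has full support and makes the differences in (2) vanish. After mixing a small multiple of it into $\mu$ and decreasing $\zeta$, we may assume that the required inequalities hold with some $\beta'<\beta$.

*The instance.* Let $X=\{1,\dots,n\}$. Draw $(y(x),g_1(x),\dots,g_{T+1}(x))$ from $\mu$, independently for each $x$. Let $P$ be uniform on the pairs $(x,y(x))$, and let $f=g_{T+1}$. Choose $k$, independent of $n$, such that

$$T\cdot T!\sum_{i>k}e^{-i(\beta-\beta')^2/2}\le 1/10 .$$

Let $N(g)$ be the set of functions that differ from $g$ on at most $k$ points, and let

$$F_j=N(1)\cup N(-1)\cup N(g_1)\cup\dots\cup N(g_j).$$

Take $F=F_{T+1}$ if $\mu$ is strongly admissible, and $F=\{1,-1,f\}$ otherwise. Given $D$, the oracle finds the least $j\ge1$ with $\mathbf{er}_D(F_j)\le\mathbf{er}_D(F)+\beta$. It returns the lexicographically first minimizer of $\mathbf{er}_D$ in $F_j$. Since $j=T+1$ qualifies, this is a valid oracle. It is proper when $F=F_{T+1}$.

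*One call.* Condition on the functions $y,g_1,\dots,g_{t-1}$, and let $D$ be determined by them. Let $b(x)$ be a label for which $a(x)=D(x,b(x))-D(x,-b(x))\ge0$. Order the points so that these weights are $a_1\ge\dots\ge a_n$, and put $a_{n+1}=0$. Let $m_i(g)$ count the disagreements of $g$ with $b$ on the first $i$ points. Then

$$\mathbf{er}_D(g)=\sum_xD(x,-b(x))+\sum_{i=1}^n(a_i-a_{i+1})\,m_i(g).$$

A best member of $N(g)$ corrects the first $k$ disagreements. This replaces every $m_i(g)$ by $\max\{m_i(g)-k,0\}$.

Let $s>t$ be an index for which (2) is assumed. The difference $m_i(g_t)-m_i(g_s)$ is a sum of $i$ independent variables in $[-1,1]$, each with mean at most $\beta'$. By Hoeffding's inequality, it is at most $\beta i$ for all $i>k$, except with probability $\sum_{i>k}e^{-i(\beta-\beta')^2/2}$. The corrected counts vanish for $i\le k$. Outside the exceptional event, therefore,

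$$\mathbf{er}_D(N(g_t))-\mathbf{er}_D(N(g_s))\le\beta\sum_i i\,(a_i-a_{i+1})=\beta\sum_ia_i\le\beta .$$

If this holds for all such $s$, then $\mathbf{er}_D(F_t)\le\mathbf{er}_D(F)+\beta$, and the oracle uses an index $j\le t$.

*All calls.* Fix the booster's randomness, including the positions $x$ of its examples. For $t\le T$ and indices $j_1,\dots,j_{t-1}$ with $j_i\le i$, consider the run in which call $i$ is answered by the minimizer in $F_{j_i}$. Its $t$-th query, if there is one, is determined by $y,g_1,\dots,g_{t-1}$. There are at most $T!$ such queries in all. A union bound and induction on $t$ show that, with probability at least $9/10$, every answer in the true run lies in $F_T$.

*The output.* Now condition only on $g_1,\dots,g_T$ and the booster's randomness. Suppose the booster draws at most $m$ examples. As their labels vary and the answers range over $F_T$, it has at most $2^m\big((T+2)(n+1)^k\big)^T=e^{o(n)}$ possible outputs.

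For each fixed $h$, the quantity $\frac1n\sum_x\ell(h(x),y(x),f(x))$ is an average of independent bounded variables. Its mean is at least

$$R_n=\frac1n\sum_x\min_{\hat y}\mathbf E\big[\ell(\hat y,Y,Z)\mid G=(g_1(x),\dots,g_T(x))\big].$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ it is at least $R_n-\zeta/2$ for all these outputs.

By the law of large numbers, $R_n\to R_\ell(\mu)$ and $\mathbf{er}_P(f)\to\Pr[Y\ne Z]$ in probability. Both conclusions thus hold with probability $9/10-o(1)$ over the instance and the booster. Take $n$ large and fix an instance by averaging. $\square$

*Proof of Theorem 1.* Part (b) follows from Lemmas 1 and 2. For part (a), we compute a nearly optimal strategy and then use its stakes as weights.

*Bounded stakes.* We have $|V_T(\ell)|\le L$ by Lemma 1. Take an optimal strategy. As soon as a label $y$ and a prefix of votes have $\Gamma_t\ge2L$ for both values of $z$, set all later stakes for that label and prefix to zero. On these sequences $\ell-\Gamma_T\le-L$, so the strategy remains optimal.

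Optimality implies $\Gamma_T\ge-2L$ everywhere. Continuing a prefix by votes equal to $z$ cannot increase the gain, so $\Gamma_t\ge-2L$ for every $t$. If $w_t\ne0$, then some $z$ has $\Gamma_{t-1}<2L$, and the vote $v_t=z$ lowers this gain by $\beta|w_t|$. Hence $|w_t|\le4L/\beta$.

*Computing a strategy.* Rounding the stakes toward zero to multiples of $\zeta/(8T)$ raises the cost by at most $\zeta/4$. The gains depend on the history only through the sums $\sum w_i$, $\sum w_iv_i$ and $\sum|w_i|$ for the two labels. Call these six numbers the state. With bounded stakes on the grid, there are polynomially many states and moves.

Give a final state the value $\min_{\phi\in[-1,1]}\max_{y,z}(\ell(\phi,y,z)-\Gamma_T)$. Give an earlier state the minimum, over the two stakes, of the maximum, over the vote, of the value of the next state. This recursion finds a strategy of cost at most $V_T(\ell)+\zeta/4$ in polynomial time.

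*The booster.* In round $t$, let $W_t(x,y)=w_t(y,h_1(x),\dots,h_{t-1}(x))$. Estimate $\mathbf E_P|W_t|$ to within $\zeta/(16T)$, with failure probability $\delta/(2T)$. We assume from now on that all these estimates are accurate.

- If the estimate is at most $3\zeta/(16T)$, set $h_t\equiv1$.
- Otherwise, call the oracle on the following distribution $D_t$ and let $h_t$ be its answer. Draw $(x,y)$ from $P$, accept it with probability $\beta|W_t(x,y)|/(4L)$, and label it by the sign of $W_t(x,y)$.

In the second case the acceptance rate is at least $\beta\zeta/(32LT)$, so sampling is efficient. The output is $h(x)=\phi(h_1(x),\dots,h_T(x))$.

Fix $f\in F$. In a round with a call,

$$\mathbf E_P\Big[W_t\frac{f-h_t}{2}-\beta|W_t|\Big]=\mathbf E_P|W_t|\cdot\big(\mathbf{er}_{D_t}(h_t)-\mathbf{er}_{D_t}(f)-\beta\big)\le0 .$$

In any other round the left side is at most $\mathbf E_P|W_t|\le\zeta/(4T)$. Apply the cost bound with $z=f(x)$ and $v_t=h_t(x)$, and take expectations. This gives

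$$\mathbf E_P\,\ell(h(x),y,f(x))\le V_T(\ell)+\zeta/2 .$$

Finally, $\mathbf{er}_P(h)$ is the average error of $\mathrm{sign}(h-\rho)$ for $\rho$ uniform in $[-1,1]$. These functions form a class of VC dimension at most one. So $O(\zeta^{-2}\ln(2/\delta))$ examples suffice to find one with error at most $\mathbf{er}_P(h)+\zeta/2$, with probability $1-\delta/2$. This gives the deterministic hypothesis for $\ell_\lambda$. $\square$

**Corollary 1.** *Let $0<\eta\le1/2$. The infimum of the errors that $T$-call boosters can guarantee under the promise $\mathbf{er}_P(F)\le\eta$ is exactly*

$$\min_{0\le\lambda\le1/\eta}\big(\lambda\eta+V_T(\ell_\lambda)\big).$$

*It is attained to within $\zeta$ in time polynomial in $T,1/\beta,1/\eta$ and $1/\zeta$.*

*Proof.* The function $V_T(\ell_\lambda)$ is $1$-Lipschitz in $\lambda$. For the upper bound, approximate it on a grid by the recursion above, and apply Theorem 1(a) at the best grid point.

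For the lower bound, let $B(\eta')$ be the largest $R_{\ell_0}(\mu)$ over admissible $\mu$ with $\Pr[Y\ne Z]\le\eta'$. The admissible laws form a polytope that contains a law with $Y=Z$. So $B$ is concave and nondecreasing on $[0,\infty)$, with values in $[0,1/2]$. It therefore has a supergradient $\lambda\in[0,1/\eta]$ at $\eta$. By Lemma 1,

$$V_T(\ell_\lambda)\le\sup_{\eta'\ge0}\big(B(\eta')-\lambda\eta'\big)=B(\eta)-\lambda\eta .$$

By Lemma 2, no booster guarantees error below $B(\eta')$ under the promise, for any $\eta'<\eta$. Since $B$ is continuous at $\eta$, the claim follows. $\square$

## 4 Agnostic Boosting at the Optimal Rate

We now evaluate $V_T(\ell_\lambda)$. It helps to picture each label as a gambler who bets that the next vote goes against it. The two gamblers start with very little capital and must finish with one unit between them. Their initial capital becomes the additive term of the error bound. The total amount that each may stake becomes the factor $\lambda$.

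While both gamblers are poor, their stakes are negligible and they can bet as if there were no noise. Once one of them is rich, it must set money aside for everything it stakes, which slows progress. The first stage gives the term $\psi(a)$ in (1), and the second gives the relative entropy. The lower bound forces a small set of examples through the same two stages.

**Theorem 2.** *Fix $\beta\in(0,1/2)$ and $\lambda>1/\theta$, and define $I(\lambda)$ by (1). Then, as $T\to\infty$,*

$$V_T(\ell_\lambda)=e^{-(I(\lambda)+o(1))T}.$$

*Consequently there is a booster that makes $(1+o(1))\ln(1/\epsilon)/I(\lambda)$ calls as $\epsilon\to0$, runs in time polynomial in $1/\epsilon$ and $\ln(1/\delta)$, and with probability at least $1-\delta$ returns a deterministic $h$ with*

$$\mathbf{er}_P(h)\le\lambda\,\mathbf{er}_P(F)+\epsilon .$$

*For any $I'>I(\lambda)$ and all small enough $\epsilon$, no booster guarantees this bound with $\ln(1/\epsilon)/I'$ calls, even for proper oracles.*

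For the upper bound we use nonnegative stakes $s_t(y,v_{<t})$. Starting from capital $c$, label $y$ ends with capital

$$M(y,v)=c+\sum_t s_t(y,v_{<t})\big(\mathbf 1[v_t\ne y]-\beta\big).$$

Call the stakes a *$(c,\lambda)$-scheme* if, for all $y$ and $v$,

$$\sum_ts_t(y,v_{<t})\le\lambda,\qquad M(y,v)\ge0,\qquad M(1,v)+M(-1,v)\ge1 .$$

Such a scheme shows that $V_T(\ell_\lambda)\le c$. Indeed, take $w_t=y\,s_t$, and predict $-1$ with probability $\min\{1,M(1,v)\}$. The probability of a mistake on label $y$ is at most $M(y,v)$, while $\Gamma_T\ge M(y,v)-c-\lambda\mathbf 1[z\ne y]$.

We need two ways of betting. The first combines binomial potentials [4, 8] with a randomized threshold like that of [10].

**Lemma 3.** *Let $\lambda>1/\theta$ and $u_0=(1-1/\lambda)/2$. For every $T$ there is a $(c,\lambda)$-scheme of length $T$ with $c\le e^{-T\,d(u_0\|\beta)}$.*

*Proof.* Let $H(u)=\min\{1,\max\{0,\lambda(u-u_0)\}\}$, so that $H(u)+H(1-u)=1$. Let

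$$\Phi_t(k)=\mathbf E\,H\big((k+\mathrm{Bin}(T-t,\beta))/T\big).$$

If $k$ of the first $t-1$ votes went against a label, it stakes $s_t=\Phi_t(k+1)-\Phi_t(k)$, which lies in $[0,\lambda/T]$. Since $\Phi_{t-1}(k)=\beta\Phi_t(k+1)+(1-\beta)\Phi_t(k)$, we have

$$\Phi_t(k+\xi)=\Phi_{t-1}(k)+s_t(\xi-\beta)\qquad\text{for }\xi\in\{0,1\}.$$

With $c=\Phi_0(0)$, the final capital of a label is therefore $H$ of the fraction of votes against it. As $u_0>\beta$, the Chernoff bound gives $c\le\Pr[\mathrm{Bin}(T,\beta)\ge u_0T]\le e^{-Td(u_0\|\beta)}$. $\square$

The second is a pair of proportional bets in the manner of Kelly [14].

**Lemma 4.** *Let $0<p<p'<1$ and $0<a<1$, and put $r=p^{1-a}p'^{\,a}e^{C_a(p,p')}$. Let two accounts $A,B>0$ stake*

$$s_A=\frac{r-p}{p(1-p)}A,\qquad s_B=\frac{p'-r}{p'(1-p')}B,$$

*and change by $s_A(\xi-p)$ and $s_B(p'-\xi)$, where $\xi\in\{0,1\}$. Then both accounts stay positive, and $A^{1-a}B^a$ is multiplied by $e^{C_a(p,p')}$. Also $0\le s_A\le A/p$ and $0\le s_B\le B/(1-p')$.*

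*Proof.* We have $1-r=(1-p)^{1-a}(1-p')^ae^{C_a(p,p')}$. The odds of $r$ are thus a weighted geometric mean of those of $p$ and $p'$. So $p<r<p'$, which gives the bounds on the stakes.

If $\xi=1$, the accounts are multiplied by $r/p$ and $r/p'$. If $\xi=0$, they are multiplied by $(1-r)/(1-p)$ and $(1-r)/(1-p')$. In both cases the claim follows by substitution. $\square$

*Proof of Theorem 2.* **The upper bound.** Fix $0<I_0<I_1<I(\lambda)$. By continuity, choose $\lambda_0\in(1/\theta,\lambda)$ with $I(\lambda_0)>I_1$, and put $q=1-\beta-1/\lambda_0>\beta$. Choose $a\in(0,1/2]$, and then $b<1$ close to $1$, so that

$$\psi(a)\ge I_1,\qquad \frac{1-a}{1-b}\,C_b(\beta,q)\ge I_1 .$$

Let $c=e^{-I_0T}$ and $\kappa=T^{-2}$. For large $T$ we construct a $(c,\lambda)$-scheme in three phases. Money that is not mentioned in a phase is left idle.

*Phase 1.* Each label $y$ splits its capital equally between accounts $A_y$ and $B_y$. The pair $(A_y,B_{-y})$ bets as in Lemma 4, with parameters $(\beta,1-\beta,a)$ and $\xi=\mathbf 1[v_t\ne y]$. This agrees with the definition of capital, because a unit stake earns label $-y$ the amount $1-\beta-\xi$.

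The phase ends at the first time $t_1$ at which some label has capital at least $2\kappa$. In one round an account grows by a factor of at most $1/\beta$. So throughout the phase, including at its end, all accounts are at most $2\kappa/\beta\le1$. By Lemma 4, at each such time $t$ and for both labels,

$$0\ge(1-a)\ln A_y\ge\ln(c/2)+I_1t. \tag{3}$$

*Phase 2.* Let $-y$ be a label with capital at least $2\kappa$. It keeps $\kappa$ in reserve, opens a new account $B=\kappa$, and starts savings $S=0$. Label $y$ continues with $A=A_y$. Before each round we apply the first rule that fits.

- If $B\ge1$ or $S=1$, all further stakes are zero.
- If $A\ge\kappa$, go to Phase 3.
- Otherwise, $(A,B)$ bets as in Lemma 4, with parameters $(\beta,q,b)$ and $\xi=\mathbf 1[v_t\ne y]$.

Under the last rule, label $-y$ earns

$$s_B(1-\beta-\xi)=s_B(q-\xi)+s_B/\lambda_0 .$$

The first term goes to $B$, as Lemma 4 requires, and the second goes to $S$. If this would take $S$ above $1$, we reduce $s_B$ to $\lambda_0(1-S)$. Then $B$ stays positive, $S$ becomes $1$, and betting stops.

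Suppose that at time $t$ this phase is about to play another round. Then $A<1$, $B<1$, and no stake has been reduced. Lemma 4 gives

$$(1-b)\ln A(t)\ge(1-b)\ln A(t_1)+b\ln\kappa+(t-t_1)\,C_b(\beta,q).$$

Multiplying by $(1-a)/(1-b)$ and using (3), we get

$$0>\ln(c/2)+I_1t-O(\ln T).$$

Together with (3), this shows that the first two phases last at most $(I_0/I_1)T+O(\ln T)$ rounds.

*Phase 3.* Each label now holds at least $\kappa$ apart from the savings. Lemma 3 gives a scheme with factor $\lambda_0$, initial capital at most $\kappa$ and length $O(\ln T)$. Enough rounds remain to play it. We do so with all stakes multiplied by $1-S$, and stake nothing afterwards.

We check the three conditions. If betting stops in Phase 2, one label has capital at least $1$ and the other has nonnegative capital. After Phase 3, both capitals are nonnegative and their sum is at least $S+(1-S)=1$.

The account $B$ of Phase 2 stakes $\lambda_0S$ in total, and each label stakes at most $\lambda_0(1-S)$ in Phase 3. All other stakes of a label amount to at most $2\kappa/\beta$ per round. The total is at most $\lambda_0+2/(\beta T)\le\lambda$. Hence $V_T(\ell_\lambda)\le e^{-I_0T}$ for all large $T$.

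**The lower bound.** We construct a strongly admissible law. Fix $0<\nu<1/\lambda$ and $0<r<1/2$. Put

$$\Lambda=\ln\frac{1-\beta}{\beta},\qquad K_\nu=d(1-\beta-\nu\|\beta),$$

and fix $0<\sigma<(1-2r)\Lambda/K_\nu$. Let $J=\lceil\log_2(1/\beta)\rceil$, and write $T=T_1+J+T_2$ with $T_2/T_1\to\sigma$.

Define $\pi_J=\nu$ and $\pi_{j-1}=\beta\pi_j/(1-\pi_j)$. Equivalently,

$$\pi_{j-1}=(\beta+\pi_{j-1})\,\pi_j. \tag{4}$$

Since $\nu<1-2\beta$, we have $\pi_{j-1}\le\pi_j/2$, and so $\pi_0\le\beta$.

Let $Y$ be uniform. Given $Y=1$, let $Z=1$, and let the votes be independent and equal to $1$ with probability $1-\beta$. Given $Y=-1$, proceed as follows.

- The first $T_1$ votes are independent and equal to $1$ with probability $\beta$. The sequence is then *alive* if exactly $\lfloor rT_1\rfloor$ of them are $-1$, and *dead* otherwise.
- In round $T_1+j$, for $1\le j\le J$, a live sequence receives the vote $1$ with probability $\beta+\pi_{j-1}$. It dies if the vote is $-1$.
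- In each of the last $T_2$ rounds, a live sequence receives the vote $1$ with probability $\beta+\nu$, and stays alive.
- A dead sequence always receives the vote $1$ with probability $\beta$.
- At the end, a live sequence has $Z=1$ with probability $\nu$. In all other cases $Z=-1$.

Condition (2) is immediate for $Y=1$. For $Y=-1$, let $\Pi_t=\Pr[Z=1\mid Y=-1,G_{<t}]$. By (4), a sequence alive after round $T_1+j$ has $Z=1$ with probability $\pi_j$. So each vote $G_s$ with $T_1<s\le T$ equals $1$ with conditional probability $\beta+\Pi_s$. Since $\Pi$ is a martingale, for $s\ge t$ we have

$$\Pr[G_s=1\mid Y=-1,G_{<t}]=\begin{cases}\beta& s\le T_1,\\ \beta+\Pi_t& T_1<s\le T,\\ \Pi_t& s=T+1.\end{cases}$$

The last two values differ by $\beta$. The first occurs only when $t\le T_1$, and then $\Pi_t\le\pi_0\le\beta$. So the law $\mu$ is strongly admissible.

Let $\alpha$ be the probability of being alive at the end, given $Y=-1$. By Stirling's formula, $\alpha=e^{-T_1d(r\|1-\beta)+o(T)}$. If $Q_\pm$ is the law of $G$ given $Y=\pm1$, then

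$$R_{\ell_\lambda}(\mu)=\frac12\sum_v\min\{Q_+(v),Q_-(v)\}-\frac{\lambda\nu\alpha}{2}.$$

Draw $v$ from $Q_-$ conditioned on being alive at the end, and consider $\ln(Q_+(v)/Q_-(v))$. The first $T_1$ rounds contribute at least $(1-2r)\Lambda T_1$. The next $J$ rounds contribute a nonnegative amount, since $\beta+\nu<1-\beta$. The last $T_2$ rounds contribute independent bounded terms with mean $-K_\nu$. By the choice of $\sigma$, the sum is nonnegative with probability $1-o(1)$. As $\lambda\nu<1$,

$$R_{\ell_\lambda}(\mu)\ge\frac\alpha2\big(1-\lambda\nu-o(1)\big)=\exp\Big(-\frac{d(r\|1-\beta)}{1+\sigma}\,T+o(T)\Big). \tag{5}$$

Let $K=d(1-\beta-1/\lambda\|\beta)$. By continuity, for any $r^*\in(0,1/2]$ we can choose $\nu,r,\sigma$ so that the exponent in (5) is arbitrarily close to

$$\frac{d(r^*\|1-\beta)}{1+(1-2r^*)\Lambda/K}. \tag{6}$$

Let $a$ attain the maximum in (1). On $[0,1/2]$, $\psi(a)$ increases from $0$ and $(1-a)K$ decreases. So $I(\lambda)=\psi(a)$, and either $a=1/2$ or $\psi(a)=(1-a)K$. Take $r^*=\beta^{1-a}(1-\beta)^ae^{\psi(a)}$, which is at most $1/2$. Direct substitution gives

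$$(1-a)\,d(r^*\|\beta)+a\,d(r^*\|1-\beta)=\psi(a),\qquad d(r^*\|1-\beta)-d(r^*\|\beta)=(1-2r^*)\Lambda .$$

Hence $d(r^*\|1-\beta)=\psi(a)+(1-a)(1-2r^*)\Lambda$. If $a=1/2$ then $r^*=1/2$, and otherwise $1-a=\psi(a)/K$. In both cases (6) equals $\psi(a)=I(\lambda)$. With Lemma 1, this proves the formula for $V_T(\ell_\lambda)$.

The booster in the theorem is that of Theorem 1(a), with $\zeta=\epsilon/2$ and $T$ chosen so that $V_T(\ell_\lambda)\le\epsilon/2$. For the last assertion, let $T=\lfloor\ln(1/\epsilon)/I'\rfloor$. For small $\epsilon$, we have constructed a strongly admissible law with $R_{\ell_\lambda}(\mu)>e^{-I'T}\ge\epsilon$, and Lemma 2 applies. $\square$

**Corollary 2.** *There is a finite $\lambda_c>1/\theta$ such that $I(\lambda)=-\frac12\ln(4\beta(1-\beta))$ for $\lambda\ge\lambda_c$, and $I(\lambda)$ is strictly smaller for $\lambda<\lambda_c$. It is the solution of*

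$$d(1-\beta-1/\lambda_c\|\beta)=-\ln(4\beta(1-\beta)).$$

*Proof.* By (1), $I(\lambda)\le\psi(1/2)=-\frac12\ln(4\beta(1-\beta))$, with equality exactly when $K\ge2\psi(1/2)$. As $\lambda$ grows, $K$ increases from $0$ to $d(1-\beta\|\beta)=\psi'(0)$. This limit exceeds $2\psi(1/2)$ by strict concavity. $\square$

The exponent in Corollary 2 is that of boost-by-majority on noise-free data. For $\beta=1/4$, the critical factor is about $7.1$. For factors close to $1$, we have the following explicit bound.

**Corollary 3.** *For $\beta<1/4$, error $\mathbf{er}_P(F)/(1-4\beta)+\epsilon$ can be reached with $\lceil(4/\beta)\ln(2/\epsilon)\rceil$ calls, in time polynomial in $1/\beta$ and $1/\epsilon$.*

*Proof.* In Lemma 3 we have $u_0=2\beta$, and $d(2\beta\|\beta)\ge\beta/4$. Apply Theorem 1(a) with $\zeta=\epsilon/2$. $\square$

## 5 Learning with corrupted examples

Theorem 1 also applies to criteria that compare the prediction with the concept. To use it, we find the limit of $V_T(\ell)$ for a general criterion.

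Describe a law of $(Y,Z)$ by $p=\Pr[Y=1]$ and $z_\pm=\Pr[Z=1\mid Y=\pm1]$. Let $\mathcal M$ be the set of laws that have such a description with $|z_+-z_-|\le2\beta$, and let

$$V_\infty(\ell)=\max_{\mathcal M}\ \min_{\hat y\in\{-1,1\}}\mathbf E\,\ell(\hat y,Y,Z).$$

The proof below is a potential argument of the kind used for branching-program boosters [12].

**Theorem 3.** *If $|\ell|\le L$, then $V_\infty(\ell)\le V_T(\ell)\le V_\infty(\ell)+L/\sqrt T$.*

*Proof.* Given a law in $\mathcal M$, add votes that are independent of it and of each other, each equal to $1$ with probability $(z_++z_-)/2$. The result is admissible, so Lemma 1 gives the first inequality.

Now let $\mu$ be admissible. The sequence $p_t=\Pr[Y=1\mid G_1,\dots,G_t]$ is a martingale in $[0,1]$, so $\sum_t\mathbf E(p_t-p_{t-1})^2\le1/4$. Choose $t$ with $\mathbf E|p_t-p_{t-1}|\le1/(2\sqrt T)$.

Condition on $G_{<t}$, and let $p$ and $z_\pm$ describe the conditional law of $(Y,Z)$. If $p\in\{0,1\}$, this law is in $\mathcal M$. Otherwise, let $g_\pm$ be the conditional probability of $G_t=1$ given $Y=\pm1$. By (2), $|z_+-z_-|\le2\beta+|g_+-g_-|$. Changing $z_\pm$ for the rarer label therefore moves the law into $\mathcal M$, over a total variation distance of at most

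$$\min\{p,1-p\}\,|g_+-g_-|\le2p(1-p)|g_+-g_-|=\mathbf E\big[|p_t-p_{t-1}|\ \big|\ G_{<t}\big].$$

Predicting optimally from $G_{<t}$ alone gives $R_\ell(\mu)\le V_\infty(\ell)+2L\,\mathbf E|p_t-p_{t-1}|$. Lemma 1 completes the proof. $\square$

**Theorem 4.** *For each of the following bounds, there is a booster that runs in time polynomial in $1/\beta,1/\theta,1/\epsilon$ and $\ln(1/\delta)$, and with probability at least $1-\delta$ returns a randomized hypothesis whose prediction $\hat y$ satisfies that bound for all $f\in F$:*

$$\text{(a)}\quad\Pr[\hat y\ne f(x)]\le\frac{\mathbf{er}_P(f)}{1-2\beta}+\epsilon,$$

$$\text{(b)}\quad\Pr[\hat y\ne y\text{ and }f(x)=y]\le\frac{1+2\beta}{2(1-2\beta)}\,\mathbf{er}_P(f)+\epsilon .$$

*In neither bound can a smaller factor be guaranteed for all $\epsilon>0$, whatever the number of calls.*

*Proof.* The two criteria are

$$\mathbf 1[\hat y\ne z]-\frac1\theta\mathbf 1[y\ne z]\qquad\text{and}\qquad\mathbf 1[\hat y\ne y=z]-\frac{1+2\beta}{2\theta}\mathbf 1[y\ne z].$$

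Both are bounded by $1/\theta$ in absolute value. By Theorems 1 and 3, with $T=\lceil4/(\theta\epsilon)^2\rceil$, it suffices to show that $V_\infty\le0$ for each. Fix a law in $\mathcal M$.

(a) Let $\Delta=z_+-z_-\le2\beta$ and $m=\Pr[Z=1]$. After negating both variables if necessary, $m\le1/2$. We must show that $\Pr[Y\ne Z]\ge\theta m$. We have

$$\Pr[Y\ne Z]=m+p(1-2m)-2p(1-p)\Delta .$$

This settles the case $\Delta\le0$. If $\Delta>0$, then $z_-=m-p\Delta\ge0$, so $m\in[p\Delta,1/2]$. The quantity $\Pr[Y\ne Z]-(1-\Delta)m$ is affine in $m$. At the two endpoints it equals $p(1-\Delta)^2$ and $\Delta(1-2p)^2/2$. Hence $\Pr[Y\ne Z]\ge(1-\Delta)m\ge\theta m$.

(b) Let $m=\min\{\Pr[Y=Z=1],\Pr[Y=Z=-1]\}$. We may assume that $m>0$. The noise rates $\nu_\pm=\Pr[Z\ne Y\mid Y=\pm1]$ satisfy $\nu_++\nu_-\ge\theta$. Since $u/(1-u)$ is convex and increasing,

$$\Pr[Y\ne Z]\ge m\Big(\frac{\nu_+}{1-\nu_+}+\frac{\nu_-}{1-\nu_-}\Big)\ge\frac{2\theta}{1+2\beta}\,m .$$

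For optimality, let $Y$ be uniform, and let $Z$ differ from $Y$ with probability $\theta/2$, independently of $Y$. This law is in $\mathcal M$ and gives equality in both parts. Any smaller factor makes $V_\infty$ positive, and Theorems 1(b) and 3 apply. $\square$

Part (b) covers malicious noise [13] drawn from a fixed distribution. Suppose that $P=(1-\eta)Q+\eta O$, where $Q$ is labeled by some $f\in F$ and $O$ is arbitrary. Then $\mathbf{er}_P(f)\le\eta$, and the left side of (b) is at least $(1-\eta)\,\mathbf{er}_Q(h)$. Therefore

$$\mathbf{er}_Q(h)\le\frac{1+2\beta}{2(1-2\beta)}\cdot\frac{\eta}{1-\eta}+\frac{\epsilon}{1-\eta}.$$

As $\beta\to0$, the factors in Theorem 4 tend to $1$ and $1/2$, the optimal values found by Blanc [3] for unrestricted learners.

## References

1. B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.
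2. S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In *COLT*, 2001.
3. G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
4. T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.
5. A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
6. A. da Cunha, M. M. Høgsgaard, A. Paudice, and Y. Sun. Revisiting agnostic boosting. In *NeurIPS*, 2025.
7. V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010. arXiv:0909.2927.
8. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.
9. D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research*, 4:101–117, 2003.
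10. T. Holenstein. Key agreement from weak bit agreement. In *STOC*, 2005.
11. A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.
12. A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. In *STOC*, 2008.
13. M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.
14. J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.
15. C.-J. Lu, S.-C. Tsai, and H.-L. Wu. Complexity of hard-core set proofs. *Computational Complexity*, 20(1):145–171, 2011.
16. R. E. Schapire. Drifting games. *Machine Learning*, 43(3):265–291, 2001.
17. R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*, Chapter 13. MIT Press, 2012.
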